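# Heavy-Traffic Optimal Dispatching Beyond the Mean: When FCFS Queues Must Oscillate

Claude

*Autonomous unpublished manuscript*

## Abstract

A dispatcher that sees job sizes and server workloads can minimize mean response time in heavy traffic by holding its FCFS queues in a fixed, lopsided configuration. This is what the CARD policy of Xie, Grosof, and Scully does. We ask whether holding the queues still remains optimal for the $p$th moment of response time, $p>1$, and for the tail constant of the heavy-traffic limiting distribution. We assume Poisson arrivals, a fixed number $n$ of identical servers, and job sizes with finite moments of all orders.

In general, it does not. We characterize the optimal heavy-traffic constants by a deterministic periodic control problem, and we give a policy, *TIDE*, that approaches them. The best constant achievable with still queues is an explicit power mean. It is optimal for two servers. It is also optimal for every $n$ when $p\ge2$ and the size density satisfies a shape condition, which for the tail is just that the logarithm of job size has a log-concave density. But with three or more servers, two job sizes are enough to make every still policy suboptimal. For each $n\ge3$, the worst-case cost of holding still is a factor of exactly $2^{p-1}$ for the $p$th moment, and it is unbounded for the tail constant. Finally, one policy can come arbitrarily close to the optimal mean and the optimal tail constant at once.

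## 1 Introduction

Many systems assign each arriving job, immediately and permanently, to one of several First-Come First-Served (FCFS) queues. If the dispatcher knows the job's size and the work at each queue, it can favor small jobs by keeping some queues shorter than others.

Xie, Grosof, and Scully [1] determined how much this can reduce mean response time in heavy traffic. Their policy, CARD, keeps almost all the work at one server and sends that server the largest jobs. Like the classical heavy-traffic optimal policies, it exhibits *state-space collapse*: to leading order, the total work determines the work at each server.

CARD's configuration is hard on the jobs in the long queue, so an objective that penalizes long waits should call for a milder imbalance. One might expect that finding the right imbalance is all there is to do. That presupposes an answer to a more basic question:

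> When traffic is stationary, is it always best to hold the queues still?

### 1.1 Our contributions

We answer this question for moments and tails in heavy traffic, under the assumptions in the abstract. Sort jobs by size into $n$ *bands* of equal load, and let $\gamma_i/n$ be the fraction of jobs in band $i$. We measure performance relative to a resource-pooled M/G/1 under FCFS. In these terms, the optimal constant for the mean is $\min_i\gamma_i$ [1].

- We characterize the optimal constant for every moment $p>1$ and for the tail. A new policy, *TIDE (Tracked Imbalance, Deterministically Evolving)*, approaches it (Theorem 3.1(a)).
- Among policies that hold the queues still, the optimal constant is a power mean of the $\gamma_i$. It is their *harmonic mean* for the second moment and their *geometric mean* for the tail (Theorem 3.1(b)).
- Still policies are optimal when $n=2$. For $p\ge2$ and for the tail, they are optimal for every $n$ under a shape condition that covers all gamma distributions (Theorem 3.2).
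- When $n\ge3$, still policies can be strictly suboptimal (Theorem 3.3). Their worst-case loss is a factor $2^{p-1}$ for the $p$th moment and is unbounded for the tail (Theorem 3.4).
- The optimal mean and optimal tail constant can be approached together (Theorem 3.5). This addresses, for the heavy-traffic limit law, the tradeoff between mean and decay rate raised in the conclusion of [1].

For example, with three servers and exponential sizes, the optimal constants for the mean, second moment, and tail are about $0.30$, $0.55$, and $0.73$. Still policies attain all three. With three servers and two job sizes carrying equal load, no still policy is optimal for any moment $p>1$ or for the tail.

Our tail results take the heavy-traffic limit first. We make no claim about tail asymptotics at fixed load.

*Outline.* Section 2 defines the model and TIDE, and Section 3 states the results. Section 4 proves the lower bound. Sections 5 and 6 analyze TIDE. Section 7 compares still and oscillating policies.

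### 1.2 Related Work

*Size- and state-aware dispatching.* Equal-load size bands come from the SITA policy [2]. Work on using sizes and workloads together, including Dice [3] and CARD [1], has focused on the mean. The tail is studied in [1] by simulation. Xie, Hyytiä, and Righter [4] introduce a size-aware fluid model and minimize the total delay incurred while draining it. Our cycles are periodic paths of their model at load 1, and we use their observation that smaller jobs belong in shorter queues.

*Convex costs and tails.* For convex delay costs, generalized $c\mu$ rules are heavy-traffic optimal in single-server and parallel-server scheduling [5, 6]. There, optimal policies do hold the workload configuration still. For light-tailed sizes, Boost minimizes the tail constant in the M/G/1 [7], and in heavy traffic in the central-queue M/G/$k$ [8]. Charlet and Van Houdt [9] give a geometric-mean formula for its heavy-traffic constant with finitely many job types. All of these policies reorder waiting jobs, which a dispatcher cannot do. Our formula for still policies is what these scheduling rules suggest when each band is a class. What is new is the analysis of when a dispatcher can beat that formula, and by how much.

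*Tools and methodology.* We analyze TIDE by the drift method [10] and the rate conservation law [11]. That periodic operation can beat the best steady state is a classical idea in control theory [12]. The Hessian computation in Appendix A is modeled on the role of log-concavity in scalar quantization [13].

## 2 System Model and the TIDE Policy

### 2.1 Model Description

There are $n\ge2$ FCFS servers of speed $1/n$. Jobs arrive as a Poisson process of rate $\lambda$, with i.i.d. sizes distributed as $S>0$. We assume throughout that all moments of $S$ are finite. Let
$$\varepsilon=1-\lambda\mathbb E[S],\qquad w=\mathbb E[W_{\mathrm{M/G/1}}]=\frac{\lambda\mathbb E[S^2]}{2\varepsilon}.$$
Heavy traffic means $\varepsilon\downarrow0$ with $n$ and $S$ fixed.

Let $Q_i$ be the waiting time at server $i$, which is $n$ times its work. The total work is $W=\frac1n\sum_iQ_i$. A job of size $S$ sent to server $i$ has response time $T=Q_i+nS$.

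A *policy* $\pi$ gives a dispatching rule for each small $\varepsilon$, under which arrivals, decisions, and finite workloads are jointly stationary. Rules may use memory and randomization. Under every policy, the fraction $I$ of idle servers has $\mathbb E[I]=\varepsilon$. Also, $W$ is at least the work $W_{\mathrm{M/G/1}}$ of a unit-speed server with the same arrivals. We recall that $W_{\mathrm{M/G/1}}/w\Rightarrow\mathrm{Exp}(1)$.

Our objectives are the moment constants, for $1\le p<\infty$, and the tail constant:
$$C_p(\pi)=\limsup_{\varepsilon\downarrow0}\frac{\mathbb E[T^p]}{\Gamma(p+1)w^p},\qquad C_\infty(\pi)=\limsup_{t\to\infty}\,e^t\limsup_{\varepsilon\downarrow0}\mathbb P[T>tw].$$
All of them equal 1 for the pooled M/G/1 under FCFS.

**Definition 2.1.** Let $Q^\uparrow$ be the vector $Q$ in sorted order. A policy is *still* if $(Q^\uparrow(tw)-Q^\uparrow(0))/w\to0$ in probability for every $t>0$.

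Under any policy, $(W(tw)-W(0))/w\to0$ in probability, by the law of large numbers and $\mathbb E[I]=\varepsilon$. So state-space collapse implies stillness. That is, a policy is still if $W/w$ is tight and $Q^\uparrow/w-\psi(W/w)\to0$ in probability for some continuous $\psi$.

### 2.2 Key Definitions

*Quantiles and bands.* Let $s(u)$, $0<u<1$, be the quantile function of the size-biased distribution of $S$, and let
$$g(u)=\mathbb E[S]/s(u).$$
Then $g$ is a nonincreasing probability density. We may regard each job as having a *quantile* $u$ drawn from $g$, and size $s(u)$. If $S$ has atoms, the dispatcher assigns quantiles by randomizing. Jobs with quantile in a set $E$ make up a fraction $|E|$ of the load and a fraction $\int_Eg$ of the arrivals.

*Band* $i$ is the interval $(\frac{i-1}n,\frac in]$, and $\gamma_i$ is the average of $g$ over it. Thus $\gamma_1\ge\dots\ge\gamma_n$, and $\gamma_n$ is the optimal constant for the mean [1].

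*Costs and means.* For $p\in(1,\infty]$, put $q=1/(p-1)$, with $q=0$ if $p=\infty$. Define
$$c(x)=(1+x)^p,\quad L(z)=z^{-q}\quad(p<\infty);\qquad c(x)=e^x,\quad L(z)=-\log z\quad(p=\infty).$$
When $p<\infty$, the domain of $c$ is $[-1,\infty)$. The function $L$ is convex and decreasing. Let
$$K_p^{\rm still}=L^{-1}\Big(\frac1n\sum_iL(\gamma_i)\Big).$$

*Splittings and cycles.* A *splitting* $\alpha$ sends a job of quantile $u$ to server $i$ with probability $\alpha_i(u)$. It gives server $i$ a load share $r_i=\int_0^1\alpha_i$ and a job share $P_i=\int_0^1\alpha_ig$. The *band splitting* sends band $i$ to server $i$.

The set $\mathcal F$ of achievable pairs $(r,P)$ is convex. It is compact because the splittings are weak-\* compact. Its support function is $(a,b)\mapsto\int_0^1\max_i(a_i+b_ig)$.

**Definition 2.2.** A *cycle* is a periodic pair $(\alpha(\theta),x(\theta))$. Here $\alpha(\theta)$ is a splitting that changes finitely often per period, and $x(\theta)\in\mathbb R^n$ is a continuous path of *offsets* in the domain of $c$, satisfying
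$$\sum_ix_i=0,\qquad\dot x_i=nr_i-1.\tag{2.1}$$
Writing $\langle\cdot\rangle$ for the average over a period, its *cost* is $\langle\sum_iP_i\,c(x_i)\rangle$. Let $K_p$ be the infimum of the costs of all cycles.

### 2.3 Defining the TIDE Policy

TIDE makes the queues follow a given cycle. Its other parameters are a level $y_0\ge0$ and $C^2$ functions $\varphi_1,\dots,\varphi_n,\chi$ on $[0,\infty)$ with bounded first and second derivatives. We require $\varphi_i(0)=0$, $\sum_i\varphi_i(y)=ny$, $\chi\ge0$, and $\chi=0$ on $[0,y_0]$. We also require, for some $\delta>0$,
$$\varphi_i'(y)+\chi'(y)x_i(\theta)\ge\delta\quad\text{for all }i,y,\theta.\tag{2.2}$$

The dispatcher keeps a *phase* $\theta$, taken modulo the period. Define an amplitude, targets, and deviations by
$$A(W)=1+w\chi(W/w),\qquad Q_i^*=w\varphi_i(W/w)+A(W)x_i(\theta),\qquad D_i=Q_i-Q_i^*.$$
The deviations sum to zero. The *laggard* is the server with least $D_i$, with ties broken by index. Let $\eta=\varepsilon^{1/4}$.

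- If some server is idle, the phase is frozen and every job goes to the laggard. A job that finds the whole system empty first resets the phase to 0.
- If no server is idle, each job goes to the laggard with probability $\eta$, independently of its size. The remaining jobs are handled as follows.
  - If $W\le y_0w$, they follow the band splitting, and the phase is frozen.
  - If $W>y_0w$, they follow $\alpha(\theta)$, and the phase advances at rate $(1-\eta)/A(W)$.

## 3 Main Results and Key Ideas

We first identify the optimal constants.

**Theorem 3.1.** *Let $p\in(1,\infty]$.*

*(a) The infimum of $C_p(\pi)$ over all policies is $K_p$, and TIDE policies approach it.*

*(b) The minimum of $C_p(\pi)$ over still policies is $K_p^{\rm still}$, and a TIDE policy attains it.*

*Proof.* See Sections 4 to 6.

The next three results compare the two constants.

**Theorem 3.2.** *We have $K_p=K_p^{\rm still}$ in each of the following cases.*

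*(a) $p\in(1,\infty]$, and $g$ is constant inside each of the bands $2,\dots,n-1$. This always holds if $n=2$.*

*(b) $p\in[2,\infty]$, and $S$ has a density $f$ that is positive and locally absolutely continuous on an open interval and zero elsewhere, such that both*
$$\xi(s)=-1-\frac{sf'(s)}{f(s)}\qquad\text{and}\qquad s^{-q}\max\{\xi(s),0\}$$
*are nondecreasing on that interval.*

*Proof.* See Section 7.1.

For $p=\infty$, condition (b) says that $\log S$ has a log-concave density. This covers all gamma, Weibull, lognormal, uniform, and bounded Pareto distributions. For $2\le p<\infty$, it covers gamma and uniform distributions, and Weibull distributions of shape at least $1/(p-1)$.

**Theorem 3.3.** *Suppose that for some $k\in\{1,\dots,n-2\}$, the function $g$ is constant near $k/n$ and constant near $(k+1)/n$, with different values. Then $K_p<K_p^{\rm still}$ for every $p\in(1,\infty]$.*

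*Proof.* See Section 7.2.

Theorems 3.2(a) and 3.3 give an exact criterion when $S$ takes finitely many values and $g$ has no jump at a multiple of $1/n$. Still policies are then optimal if and only if no band other than the first and last mixes job sizes.

**Theorem 3.4.** *For every $n\ge3$,*
$$\sup_S\frac{K_p^{\rm still}}{K_p}=2^{p-1}\quad(1<p<\infty),\qquad\sup_S\frac{K_\infty^{\rm still}}{K_\infty}=\infty.$$
*The suprema are unchanged if $S$ must take two values, or if $S$ must have a density.*

*Proof.* See Section 7.3.

Our last result concerns both ends of the range of $p$.

**Theorem 3.5.** *For every $\zeta>0$, some TIDE policy has $C_1\le\gamma_n+\zeta$ and $C_\infty\le K_\infty+\zeta$. If $K_\infty=K_\infty^{\rm still}$, the second bound improves to $C_\infty=K_\infty$.*

*Proof.* See Section 6.

### 3.1 Intuition for the Role of Cycles

The total work is of order $w$, and it takes time of order $w^2$ to change appreciably. The dispatcher can redistribute it in time of order $w$. So the dispatcher sees an essentially fixed total, and it has time to move work around a loop many times before that total changes.

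### 3.2 Intuition for Why Oscillation Helps

Take three servers and two job sizes, each carrying half the load. The best still policy sends small jobs to server 1, large jobs to server 3, and a mixture to server 2. Both sizes wait equally long at server 2.

Now let server 2's queue rise and fall by $h$. It can take extra small jobs when it is low and extra large jobs when it is high, while its neighbors absorb the differences. A unit of small work contains more jobs than a unit of large work, so this gains order $h$. Moving away from the best still configuration loses only order $h^2$, because that configuration is an interior minimum.

For the mean, the best configuration lies on the boundary, so leaving it has a first-order cost. With two servers, there is no middle queue.

## 4 Universal Lower Bound

We begin with three deterministic facts.

**Lemma 4.1.** *If $Z>0$, $X$ takes values in the domain of $c$, $\mathbb E[X]=0$, and $L(Z)$ is integrable, then $\mathbb E[Zc(X)]\ge L^{-1}(\mathbb E[L(Z)])$.*

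*Proof.* For $p<\infty$, Hölder's inequality gives
$$1=\mathbb E[1+X]\le\mathbb E[Z(1+X)^p]^{1/p}\,\mathbb E[Z^{-q}]^{(p-1)/p}.$$
For $p=\infty$, apply Jensen's inequality to $e^{X+\log Z}$. ∎

**Lemma 4.2.** *(a) Fix offsets $x_1\le\dots\le x_n$ and load shares $r$, and let $R_i=r_1+\dots+r_i$. Then $\sum_iP_ic(x_i)$ is minimized by sending the quantiles $(R_{i-1},R_i]$ to server $i$.*

*(b) If all $r_i=1/n$ and $\sum_ix_i=0$, then $\sum_iP_ic(x_i)\ge K_p^{\rm still}$. Equality holds for the band splitting and a point $x^*$ whose coordinates are interior to the domain of $c$.*

*Proof.* Since $g$ is nonincreasing, $P_1+\dots+P_i\le\int_0^{R_i}g$. Summation by parts gives (a).

For (b), sort the offsets. By (a), the cost is at least $\frac1n\sum_i\gamma_ic(x_i)$, and Lemma 4.1 applies. Equality holds when $1+x_i^*$ is proportional to $\gamma_i^{-q}$ for $p<\infty$, and when $x_i^*=\log(K_\infty^{\rm still}/\gamma_i)$ for $p=\infty$. ∎

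**Lemma 4.3.** *Let $x$ be a Lipschitz path on $[0,H]$ with coordinates in the domain of $c$. Suppose it satisfies (2.1) almost everywhere, for a measurable $(r(t),P(t))\in\mathcal F$. With $d=\|x(H)-x(0)\|_\infty$,*
$$\int_0^H\sum_iP_ic(x_i)\,dt\ge HK_p-d\max_i\max\{c(x_i(0)),c(x_i(H))\}.$$

*Proof.* Return from $x(H)$ to $x(0)$ along a straight line in time $d$, using the splitting $\alpha_i\equiv(1+\dot x_i)/n\ge0$. This adds at most the subtracted term to the integral.

Next, divide $[0,H+d]$ into short intervals, and replace $(r,P)$ on each by its average, which lies in $\mathcal F$. The result is a cycle whose path linearly interpolates the closed path. Its cost integral is at least $(H+d)K_p$. As the mesh vanishes, this integral converges to that of the closed path. ∎

*Proof of the lower bounds in Theorem 3.1.* We may assume $C_p(\pi)<\infty$. Fix a sequence $\varepsilon\downarrow0$. Then $T/w$ is tight along it.

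*Step 1: the queues are tight.* Apply rate conservation to $\min\{(Q_i-a)^+,b\}$. It decreases at rate $\mathbf 1(a<Q_i<a+b)$, and an arrival increases it by at most $nS\,\mathbf 1(T>a)$. Letting $b\to\infty$ gives
$$\mathbb P[Q_i>a]\le n\lambda\mathbb E[S\,\mathbf 1(T>a)]\le n\lambda\sqrt{\mathbb E[S^2]\,\mathbb P[T>a]}.$$
So $Q/w$ is tight.

*Step 2: a stationary fluid limit.* Let $V^\varepsilon(t)=Q(wt)/w$. Let $w\Lambda_i^\varepsilon(t)$ be the work, and $\lambda wN_i^\varepsilon(t)$ the number of jobs, sent to server $i$ during $(0,wt]$. Then
$$V_i^\varepsilon(t)=V_i^\varepsilon(0)+n\Lambda_i^\varepsilon(t)-t+(\text{scaled idle time}),$$
where the last term is nondecreasing and has mean at most $n\varepsilon t$.

By the functional law of large numbers, $\sum_i\Lambda_i^\varepsilon(t)$ and $\sum_iN_i^\varepsilon(t)$ both tend to $t$, uniformly on compact sets. Their summands are nondecreasing, so they are tight with Lipschitz limits. Pass to a subsequential limit $(V,\Lambda,N)$. The process $V$ is stationary jointly with the increments of $(\Lambda,N)$.

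For $a,b\in\mathbb R^n$, increments over $(t,t']$ satisfy
$$\sum_i(a_i\,\Delta\Lambda_i^\varepsilon+b_i\,\Delta N_i^\varepsilon)\le\frac1w\sum_{\text{arrivals}}\max_i\Big(a_iS+\frac{b_i}\lambda\Big)\longrightarrow(t'-t)\int_0^1\max_i(a_i+b_ig).$$
Taking $a,b,t,t'$ rational shows that $(r,P):=(\dot\Lambda,\dot N)\in\mathcal F$ almost everywhere. Also $\dot V_i=nr_i-1$. Hence $Y=\frac1n\sum_iV_i$ is constant in time, and it stochastically dominates $\mathrm{Exp}(1)$.

For bounded continuous $f$, Campbell's formula says that the mean of $f$ at a job's scaled waiting time is $\mathbb E\big[\sum_i\int_0^1f(V_i^\varepsilon(t-))\,dN_i^\varepsilon(t)\big]$. The scaled arrival counts are bounded in $L^2$, so we may pass to the limit. Since $nS/w\to0$, we obtain $T/w\Rightarrow\tau$, where
$$\mathbb E[f(\tau)]=\mathbb E\Big[\int_0^1\sum_iP_if(V_i)\,dt\Big].\tag{4.1}$$
This is an equality of measures, so it extends to all measurable $f\ge0$.

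*Step 3: closing up the path.* If $p<\infty$, let $\sigma=Y$. If $p=\infty$, let $\sigma=1/\vartheta$ for a fixed $\vartheta\in(0,1)$. The path $x_i(t)=(V_i(\sigma t)-Y)/\sigma$ satisfies (2.1) and lies in the domain of $c$. Put
$$F(t)=\sum_iP_i(t)\,c\big((V_i(t)-Y)/\sigma\big).$$

By Poincaré recurrence, there is almost surely a sequence of integers $H\to\infty$ along which $V(H)\to V(0)$. Along it, Lemma 4.3 gives $\liminf\frac1H\int_0^HF\ge K_p$. The ergodic theorem then implies
$$\mathbb E\Big[\int_0^1F\,dt\ \Big|\ \mathcal I\Big]\ge K_p,\tag{4.2}$$
where $\mathcal I$ is the invariant $\sigma$-field of the unit shift.

Suppose $\pi$ is still. Then $V^\uparrow$ is constant, so the continuous path $V$ takes finitely many values and is itself constant. Thus $r_i=1/n$, and Lemma 4.2(b) gives (4.2) with $K_p^{\rm still}$ in place of $K_p$. Below, $K$ denotes whichever constant applies.

*Step 4: conclusion.* The variable $Y$ is invariant. For $p<\infty$, (4.1) and (4.2) give
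$$\mathbb E[\tau^p]\ge K\,\mathbb E[Y^p]\ge K\,\Gamma(p+1),$$
and Fatou's lemma yields $C_p(\pi)\ge K$.

For $p=\infty$, they give $\mathbb E[e^{\vartheta\tau}]\ge K\,\mathbb E[e^{\vartheta Y}]\ge K/(1-\vartheta)$. Take any $C>C_\infty(\pi)$. Then $\mathbb P[\tau>t]\le Ce^{-t}$ for large $t$, so $\mathbb E[e^{\vartheta\tau}]\le O(1)+C/(1-\vartheta)$ as $\vartheta\uparrow1$. Hence $C\ge K$. ∎

The proof never assumes that decisions are independent of future arrivals, so the bounds hold even for clairvoyant dispatchers.

## 5 TIDE Stability Analysis

Under TIDE, $(Q,\theta)$ is a Markov process. Its generator $\mathcal A$ is the right derivative along the motion between arrivals, plus $\lambda$ times the expected jump at an arrival. In this section and the next, constants $C$ and $O(\cdot)$ terms are uniform in the state and in small $\varepsilon$, and $|D|$ is the Euclidean norm.

We use the following criterion [14, Theorem 4.2]. Suppose a nonexplosive right process satisfies $\mathcal A\Psi\le-c_1f+c_2\mathbf 1_E$, where $c_1>0$, $f\ge1$, $E$ is closed and petite, and $\Psi\ge0$ is bounded on $E$. Then the process is positive Harris recurrent, and $f$ has finite stationary mean.

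**Lemma 5.1.** *For small $\varepsilon$, TIDE has a stationary distribution. For every integer $k\ge1$, it satisfies $\mathbb E[|D|^k]=O(\eta^{-k})$ and $\mathbb E[(W/w)^k]\to k!$.*

*Proof.* Let $e_i=\partial Q_i^*/\partial W$. By (2.2), $e_i\ge\delta$. Also $\sum_ie_i=n$, and the second derivative of $Q_i^*$ in $W$ is $O(\varepsilon)$. Since $\mathcal AW=I-\varepsilon$, changes in $W$ contribute $e_iI+O(\varepsilon)$ to the drift of $Q_i^*$. Moreover, $Q_i^*\ge\delta W-C$, so
$$Q_i=0\ \Longrightarrow\ D_i\le C-\delta W.\tag{5.1}$$
Let $j$ be the laggard. Because $\sum_iD_i=0$, we have $D_j\le-|D|/n$.

*No server idle.* Let $r$ be the load shares of the splitting in use. The phase contributes $(1-\eta)(nr_i-1)$ to the drift of $Q_i^*$. This holds for $W\le y_0w$ too, since then $r_i=1/n$. Meanwhile,
$$\mathcal AQ_i=(1-\eta)nr_i+\eta n\mathbf 1(i=j)-1+O(\varepsilon).$$
So $\mathcal AD_i=\eta(n\mathbf 1(i=j)-1)+O(\varepsilon)$, and $\sum_iD_i\,\mathcal AD_i\le-\eta|D|+O(\varepsilon)|D|$.

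*Some but not all servers idle.* Now
$$\mathcal AD_i=n\mathbf 1(i=j)-1+\mathbf 1(Q_i=0)-e_iI+O(\varepsilon).$$
Using (5.1), $\sum_ie_iD_i\ge nD_j$, and $n(1-I)\ge1$, we get
$$\sum_iD_i\,\mathcal AD_i\le n(1-I)D_j+C+O(\varepsilon)|D|\le-|D|/n+C+O(\varepsilon)|D|.$$

*All servers idle.* Here $|D|\le C$.

In all cases, jumps of $D$ are at most $C(1+S)$. Taylor expansion therefore gives, for small $\varepsilon$,
$$\mathcal A|D|^{k+1}\le-\eta|D|^k+C(1+|D|^{k-1}).\tag{5.2}$$
Using $\lambda\mathbb E[S^2]=2\varepsilon w$, we also have
$$\mathcal AW^{k+1}=(k+1)\big((I-\varepsilon)W^k+k\varepsilon wW^{k-1}\big)+O(1+W^{k-2}),\tag{5.3}$$
where the error term is absent for $k=1$. By (5.1),
$$IW^k\le CI(1+|D|^k).\tag{5.4}$$

Bounded sets are petite. Indeed, from $\max_iQ_i\le R$, the system empties with probability at least $e^{-\lambda R}$, and the next arrival erases the phase. For fixed $\varepsilon$, (5.2)–(5.4) show that the criterion applies to $\Psi=W^{k+1}+M|D|^{k+1}$ and $f=1+W^k+|D|^k$, once $M$ is large. So a stationary distribution exists and has all moments finite.

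The left sides of (5.2) and (5.3) thus have stationary mean zero. Induction on $k$ in (5.2) gives $\mathbb E[|D|^k]=O(\eta^{-k})$. By (5.4) and Cauchy–Schwarz,
$$\mathbb E[IW^k]=O(\varepsilon^{1/2}\eta^{-k})=o(\varepsilon w^k).$$
Induction in (5.3) now gives $\mathbb E[W^k]=kw\,\mathbb E[W^{k-1}]+o(w^k)$. ∎

## 6 TIDE Response Time Analysis

**Lemma 6.1.** *Under TIDE, $T/w$ converges in distribution, and with all moments, to*
$$\tau=\varphi_J(Y)+\chi(Y)\hat X\le nY,\qquad Y\sim\mathrm{Exp}(1).$$
*Given $Y=y\le y_0$, we have $J=i$ with probability $\gamma_i/n$, and $\hat X=0$. Given $Y=y>y_0$, the law of $(J,\hat X)$ does not depend on $y$, and a function $f(J,\hat X)$ has mean $\langle\sum_iP_if(i,x_i)\rangle$.*

*Proof.* Lemma 5.1 gives $W/w\Rightarrow Y$ and $D/w\to0$. It remains to find the law of the phase.

Let $f$ be smooth with compact support in $(y_0,\infty)$. Let $F$ be continuous and periodic, and let $\tilde F$ be a periodic antiderivative of $F-\langle F\rangle$. The function $f(W/w)A(W)$ vanishes near $W=0$. Its first derivative in $W$ is $O(1)$, and its second is $O(\varepsilon)$. Hence
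$$\mathcal A\big[f(W/w)A(W)\tilde F(\theta)\big]=(1-\eta)\mathbf 1(I=0)f(W/w)\big(F(\theta)-\langle F\rangle\big)+O(I+\varepsilon).$$
Take stationary means and use $\mathbb P[I>0]\le n\varepsilon$. This gives $\mathbb E[f(W/w)(F(\theta)-\langle F\rangle)]\to0$. So on $\{Y>y_0\}$, the limiting phase is uniform and independent of $Y$.

Poisson arrivals see time averages. Except with probability $O(\eta)$, an arrival follows the current splitting. If it joins server $i$, then $T/w$ differs from $\varphi_i(W/w)+\chi(W/w)x_i(\theta)$ by a term that vanishes in probability. This proves convergence in distribution. The bound $T\le nW+nS$ gives $\tau\le nY$ and, with Lemma 5.1, convergence of moments. ∎

*Proof of the upper bounds in Theorem 3.1, and of Theorem 3.5.* Fix a cycle.

For $p<\infty$, take $y_0=0$, $\varphi_i(y)=y$, and $\chi(y)=(1-\delta)y$. Then (2.2) holds because $x_i\ge-1$. Lemma 6.1 gives
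$$C_p=\Big\langle\sum_iP_i\big(1+(1-\delta)x_i\big)^p\Big\rangle,$$
which tends to the cycle's cost as $\delta\downarrow0$. If the offsets stay above $-1$, we may take $\chi(y)=y$ and attain the cost exactly.

For $p=\infty$, fix $\delta\in(0,\frac12)$ and $y_0>0$. Choose a smooth $d$ with $-\frac1{2n}\le d'\le1-\delta$, such that $d(y)=(1-\delta)y$ on $[0,y_0]$ and $d=0$ beyond some $y_1>y_0$. Set
$$\varphi_i(y)=y-d(y)\quad(i<n),\qquad\varphi_n(y)=y+(n-1)d(y).$$
Let $\chi$ vanish on $[0,y_1]$ and then rise to 1 and stay there, slowly enough that $|\chi'x_i|\le\frac12$. Then (2.2) holds.

For large $t$, the events $\{\tau>t\}$ and $\{Y+\hat X>t\}$ coincide, since each forces $Y$ to be large. So $\mathbb P[\tau>t]=\langle\sum_iP_ie^{x_i}\rangle e^{-t}$, and $C_\infty$ equals the cycle's cost. The same policy has
$$C_1=\mathbb E[\tau]\le\delta+\gamma_n+n\,\mathbb E[Y\mathbf 1(Y>y_0)],$$
which is at most $\gamma_n+\zeta$ for small $\delta$ and large $y_0$.

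Nearly optimal cycles now give Theorem 3.1(a) and the first claim of Theorem 3.5. For the remaining claims, use the constant cycle $x^*$ with the band splitting. Its cost is $K_p^{\rm still}$. The resulting policy is still, because $D/w\to0$ gives state-space collapse. ∎

## 7 Comparing Still and Oscillating Policies

### 7.1 When Holding Still Is Optimal

We study a cycle by following a random unit of work. Let $\Theta$ be uniform over a period and $U$ be independent and uniform on $(0,1)$. Choose a server $J$ by applying the splitting $\alpha(\Theta)$ to quantile $U$, and let $X=x_J(\Theta)$. The cycle's cost is then $\mathbb E[g(U)c(X)]$.

For continuous $f$, periodicity gives $\langle\dot x_if(x_i)\rangle=0$. By (2.1),
$$\mathbb E[f(X)]=\Big\langle\sum_ir_if(x_i)\Big\rangle=\frac1n\Big\langle\sum_if(x_i)\Big\rangle.\tag{7.1}$$
In particular, $\mathbb E[X]=0$. Let $Z$ be the conditional expectation of $g(U)$ given any information that determines $X$. Lemma 4.1 gives
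$$L(\text{cost})\le\mathbb E[L(Z)].\tag{7.2}$$
We use this with two choices of $Z$.

**Lemma 7.1.** *For every $S$ and every $p\in(1,\infty]$,*
$$L(K_p)\le\frac{L(\gamma_1)+L(\gamma_n)}n+\int_{1/n}^{1-1/n}L(g(u))\,du.$$

*Proof.* Let $Z=\mathbb E[g(U)\mid X]$, $g_+=g(1/n)$, and $g_-=g(1-1/n)$. Every splitting satisfies
$$P_i-g_-r_i=\int_0^1\alpha_i\,(g-g_-)\ge\frac{\gamma_n-g_-}n,$$
because $g-g_-$ is nonpositive on the last band and nonnegative elsewhere. Multiply by a continuous $f(x_i)\ge0$, sum over $i$, and average. By (7.1), we get $\mathbb E[g(U)f(X)]\ge\gamma_n\mathbb E[f(X)]$. Hence $Z\ge\gamma_n$. The same argument with $g_+$ gives $Z\le\gamma_1$.

Define $\tilde L$ to equal $L$ on $[g_-,g_+]$. Extend it to the left by the secant of $L$ through $\gamma_n$ and $g_-$, and to the right by the secant through $g_+$ and $\gamma_1$. Use the tangent if the two points coincide. Then $\tilde L$ is convex, and $\tilde L\ge L$ on $[\gamma_n,\gamma_1]$. By Jensen's inequality,
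$$\mathbb E[L(Z)]\le\mathbb E[\tilde L(Z)]\le\int_0^1\tilde L(g).$$
The function $\tilde L$ is affine on the values $g$ takes in the first band, and likewise in the last. So the last integral equals the stated bound. Now apply (7.2). ∎

Theorem 3.2(a) follows, since under its hypothesis the bound equals $L(K_p^{\rm still})$, and $K_p\le K_p^{\rm still}$ always.

For part (b), let $\bar g$ be the average of $g$ over $(a,b)$, and define
$$\Phi(a,b)=(b-a)L(\bar g)-\int_a^bL(g),\qquad\Phi(a,a)=0.$$

**Lemma 7.2.** *Under the hypothesis of Theorem 3.2(b), $\Phi$ is concave on $\{0\le a\le b\le1\}$.*

*Proof.* See Appendix A.

*Proof of Theorem 3.2(b).* A cycle's path is piecewise linear, so its period divides into finitely many intervals on which the order of the offsets is fixed. Relabel the servers by rank on each interval. The sorted path is continuous, so this gives a cycle of the same cost with $x_1\le\dots\le x_n$. By Lemma 4.2(a), we may also assume that server $i$ always receives an interval of quantiles $(R_{i-1},R_i]$.

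Periodicity and (2.1) give $\langle R_i\rangle=i/n$. Take $Z=\mathbb E[g(U)\mid\Theta,J]$, which is the average of $g$ over server $J$'s interval. By Lemma 7.2 and Jensen's inequality,
$$\mathbb E[L(Z)]=\int_0^1L(g)+\sum_i\langle\Phi(R_{i-1},R_i)\rangle\le\int_0^1L(g)+\sum_i\Phi\Big(\frac{i-1}n,\frac in\Big)=L(K_p^{\rm still}).$$
By (7.2), the cycle costs at least $K_p^{\rm still}$. ∎

### 7.2 When Small Oscillations Help

*Proof of Theorem 3.3.* Let $g_1>g_2$ be the values of $g$ near $k/n$ and $(k+1)/n$. Let $(z_1,z_2)$ travel at a small fixed speed $\nu$ around the square
$$(0,0)\to(0,h)\to(h,h)\to(h,0)\to(0,0).$$
Modify the band splitting by moving the boundaries $k/n$ and $(k+1)/n$ to $(k+\dot z_1)/n$ and $(k+1+\dot z_2)/n$. For small $h$, this defines a cycle with
$$x_k=x_k^*+z_1,\qquad x_{k+1}=x_{k+1}^*+z_2-z_1,\qquad x_{k+2}=x_{k+2}^*-z_2,$$
and all other offsets equal to $x_i^*$. For small $\nu$, the quantities $nP_i-\gamma_i$ at these three servers are $g_1\dot z_1$, $g_2\dot z_2-g_1\dot z_1$, and $-g_2\dot z_2$.

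Each $\dot x_ic(x_i)$ averages to zero, so the cost is
$$\frac1n\Big\langle\sum_i\gamma_ic(x_i)\Big\rangle-\frac{g_1-g_2}n\big\langle\dot z_1\,c(x_{k+1})\big\rangle.$$
The first term is $K_p^{\rm still}+O(h^2)$, because $x^*$ is an interior minimizer on $\sum_ix_i=0$. The period is $4h/\nu$, so
$$\langle\dot z_1\,c(x_{k+1})\rangle=\frac\nu{4h}\int_0^h\big(c(x_{k+1}^*+h-z)-c(x_{k+1}^*-z)\big)\,dz=\frac{\nu h}4c'(x_{k+1}^*)+O(h^2).$$
Since $c'(x_{k+1}^*)>0$, the cost is below $K_p^{\rm still}$ for small $h$. ∎

### 7.3 The Worst-Case Cost of Holding Still

The extreme case arises when small jobs slightly overload $n-2$ servers. The best still policy continually sends the excess to another server, which must then be kept short. An oscillating policy lets the excess build up, and it shortens that server only occasionally.

*Proof of Theorem 3.4.* First let $p<\infty$. On band $i\le n-1$ we have $L(g)\le L(\gamma_{i+1})$. Since $L>0$, Lemma 7.1 gives $L(K_p)\le2L(K_p^{\rm still})$. This says $K_p^{\rm still}\le2^{p-1}K_p$.

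*The distribution.* For the lower bounds, let $k=n-2$ and let $\delta>0$ be small. Jobs have size 1 or $M>1$, and those of size 1 carry a fraction $k(1+\delta)/n$ of the load. Then $\mu=\mathbb E[S]$ lies in $[1,3]$, and
$$\gamma_1=\dots=\gamma_k=\mu,\qquad\gamma_{n-1}=\mu\Big(k\delta+\frac{1-k\delta}M\Big),\qquad\gamma_n=\frac\mu M.$$

*The cycle.* Take $a>0$, $b\ge0$, and $B$ with $2(b+na)\le B\le a/(2\delta)$. We describe the *levels* $v_i=x_i+B/n$, which sum to $B$. Initially, the $k$ short servers are at level $a$, a middle server is at $b$, and a long server holds the rest. There are two stages.

- *Relief* lasts time $a$. Small jobs go to the middle server and large jobs to the long server. The short servers fall to 0, and the middle server rises to at most $b+na$.
- *Filling* lasts time $a/\delta$. The short servers share the small jobs equally and rise back to $a$. Large jobs are dispatched in three parts.
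  1. They go to the middle server until it is level with the long server.
  2. They are split equally between these two servers.
  3. They go to the long server, for just long enough that the stage ends with the initial gap between the two.

In parts 1 and 3, the gap changes at rate $2-k\delta\ge1$. Each therefore lasts at most $B$, and both fit in the stage. All levels return to their initial values. The middle server never falls below $b$, so the long server never exceeds $B-b$. In part 2, both are at most $B/2$.

Large jobs are at most a fraction $2\mu/(nM)$ of arrivals. Writing $\tilde c(v)=c(v-B/n)$, we obtain
$$K_p\le\tilde c(a)+\delta\,\tilde c(b+na)+\frac{2\mu}{nM}\Big[\tilde c(B/2)+\Big(\delta+\frac{2B\delta}a\Big)\tilde c(B-b)\Big].\tag{7.3}$$

*Moments.* Choose exponents with $1<\kappa<\beta p<p$. Set $B=n$, $b=0$, $a=\delta^\beta$, and $M=\delta^{-\kappa}$. Then $\tilde c(v)=v^p$. As $\delta\downarrow0$, (7.3) gives
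$$K_p\le(1+o(1))\,(n/2)^{p-1}\mu/M.$$
Meanwhile $\gamma_n/\gamma_i\to0$ for all $i<n$, so $K_p^{\rm still}\sim n^{p-1}\mu/M$. The ratio tends to $2^{p-1}$.

*Tail.* Set $a=1$, $b=\log(1/\delta)$, $B=4b$, and $M=\delta^{-2}$. Then $\tilde c(v)=\delta^{4/n}e^v$, and (7.3) gives $K_\infty=O(\delta^{4/n}\log(1/\delta))$. Meanwhile $K_\infty^{\rm still}=\Theta(\delta^{3/n})$, so the ratio diverges.

*Densities.* Spread each atom uniformly over a shrinking interval. The resulting functions $g$ converge almost everywhere, hence in $L^1$ by Scheffé's lemma. The constraint (2.1) does not involve $g$. Both $K_p^{\rm still}$ and the cost of a fixed cycle are continuous under this convergence, so the same lower bounds hold. ∎

## 8 Conclusion

For mean response time, a fixed imbalance between FCFS queues is heavy-traffic optimal. For higher moments and the tail, we have shown that the answer depends on the job size distribution. A fixed imbalance remains optimal for two servers and under the shape condition of Theorem 3.2, where the optimal constants are explicit. With three or more servers, an interior band that mixes distinct job sizes can make every policy with state-space collapse suboptimal.

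We have not found a closed form for $K_p$ when oscillation helps, and Theorem 3.2(b) does not cover $1<p<2$. It also remains to be seen how much of the gain survives at moderate load.

## A Deferred Proof

*Proof of Lemma 7.2.* Here $0\le q\le1$. Both $g$ and $1/g$ are integrable, so $L(g)$ is too. The bounds $-\int_a^bg\le(b-a)L(\bar g)\le\int_a^bL(g)$ show that $\Phi$ is continuous on the closed triangle. It thus suffices to check the Hessian for $0<a<b<1$, where $g$ is $C^1$ with $g'<0$.

*The Hessian.* Differentiating gives
$$\Phi_b=L(\bar g)+L'(\bar g)(g(b)-\bar g)-L(g(b)),$$
and $-\Phi_a$ is the same expression with $g(a)$ in place of $g(b)$. For $e\in\{a,b\}$, put
$$z_e=|g(e)-\bar g|,\qquad B_e=|L'(g(e))-L'(\bar g)|\,|g'(e)|.$$
Differentiating again gives
$$\nabla^2\Phi=\frac{L''(\bar g)}{b-a}\,zz^{\mathsf T}-\operatorname{diag}(B_a,B_b).$$
By Cauchy–Schwarz, this is negative semidefinite if
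$$L''(\bar g)\Big(\frac{z_a^2}{B_a}+\frac{z_b^2}{B_b}\Big)\le b-a.\tag{A.1}$$

*Changing to sizes.* Neither $g$ nor the hypothesis depends on the unit of size. Choose the unit so that jobs with quantile in $(a,b)$ have mean size 1. Let $\ell(s)=sf(s)/\mathbb E[S]$ be the size-biased density, and let $s_a<1<s_b$ be the sizes at quantiles $a$ and $b$. Then $g=\bar g/s$, $|g'|=\bar g/(s^2\ell)$, $\xi=-s\ell'/\ell$, and
$$b-a=\int_{s_a}^{s_b}\ell\,ds,\qquad\int_{s_a}^{s_b}\ell(s)\Big(1-\frac1s\Big)ds=0.\tag{A.2}$$
Define
$$\beta(s)=\frac{(q+1)(s-1)}{s^{q+1}-1},\qquad\beta(1)=1,\qquad\kappa(s)=(s-1)\beta(s).$$
Since $L'(z)$ is a negative multiple of $z^{-q-1}$, we have $L''(\bar g)z_e^2/B_e=\ell(s_e)|\kappa(s_e)|$. So the left side of (A.1) equals $\int_{s_a}^{s_b}(\ell\kappa)'\,ds$, and (A.1) becomes
$$\int_{s_a}^{s_b}\ell(s)\Big[1-\kappa'(s)+\xi(s)\beta(s)\Big(1-\frac1s\Big)\Big]ds\ge0.\tag{A.3}$$

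*Two pointwise bounds.* First, completing the square and applying weighted AM–GM gives
$$\kappa'=2\beta-s^q\beta^2\le s^{-q}\le1-q+\frac qs.$$
Hence $1-\kappa'\ge q(1-1/s)$.

Second, $1/\beta(s)$ is the average of $t^q$ between $1$ and $s$, so $\beta(s)$ lies between $1$ and $s^{-q}$. Consider $s>1$.

- If $\xi(1)\le0$, monotonicity of $\xi$ gives $\xi\beta\ge\xi(1)\beta\ge\xi(1)$.
- If $\xi(1)>0$, monotonicity of $s^{-q}\max\{\xi,0\}$ gives $\xi\beta\ge\xi(1)s^q\beta\ge\xi(1)$.

For $s<1$, both chains of inequalities reverse. Therefore $\xi\beta\,(1-1/s)\ge\xi(1)(1-1/s)$ throughout $[s_a,s_b]$.

The bracket in (A.3) is thus at least $(q+\xi(1))(1-1/s)$. By (A.2), this integrates to zero against $\ell$, which proves (A.3). ∎
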